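# On Sharp Summable Adaptation Conditions For Arbitrary Functionals Of Regular Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare adaptive MCMC with a stationary Markov chain, for all measurable functions of the state at once. The kernels are assumed to be *regular*: they depend continuously on a finite-dimensional parameter and extend holomorphically to contractions of $L^2(\pi)$. Suppose that the chain starts from $\pi$, and that the parameter moves by at most $\epsilon_k$ at step $k$ and afterwards stays within $\delta_k$ of its value at that step. We prove that adaptation changes the expectation of any product of contraction-valued functions of the successive states by at most $Cr^{-1}(\delta_0^2+\sum\delta_k\epsilon_k)^{1/2}$. Here $r$ is the radius of the extension and $C$ is an absolute constant. No mixing is assumed.

For ergodic kernels, asymptotically nonsingular marginals and a convergent parameter, it follows that $\sum\delta_k\epsilon_k<\infty$ makes normalized sums have the same limit laws as for the limiting chain. With a spectral gap, $\sum\epsilon_k^2<\infty$ is enough. Counterexamples show that both conditions are sharp, under mild restrictions on the sequences. For power rates with $\sum\delta_k\epsilon_k<\infty$ and a deterministic limit, strong laws and laws of the iterated logarithm transfer too. We apply the results to the Adaptive Metropolis algorithm.

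## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates integrals against a distribution $\pi$ by averaging along a simulated chain. A whole family of kernels is usually available, and an adaptive algorithm uses its own output to choose among them. See Haario et al. [8] (2001), Andrieu and Moulines [1] (2006), Roberts and Rosenthal [15] (2007), and Laitinen and Vihola [12] (2024).

Let $(\mathcal X,\mathcal F,\pi)$ be a probability space, let $\mathcal Y\subset\mathbb R^p$ be open, and let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be $\pi$-invariant Markov kernels. We always assume that $\gamma\mapsto P_\gamma f(x)$ is continuous for every $x$ and every bounded measurable $f$. An adaptive algorithm is a process $(X_n,\Gamma_n)$, adapted to a filtration $\mathcal G_n$, with

$$P(X_{n+1}\in A\mid\mathcal G_n)=P_{\Gamma_n}(X_n,A).\tag{1.1}$$

Roberts and Rosenthal [15] proved the weak law of large numbers (WLLN) for bounded functions under simultaneous uniform ergodicity and diminishing adaptation. Yang [18] showed that it can fail for unbounded functions, and gave the following remedy.

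**Theorem 1.1** (Yang [18]). *Suppose that, in total variation,*

*(a) $\sup_{x,\gamma}\|P_\gamma^n(x,\cdot)-\pi\|\to0$, and*

*(b′) $\sum_k\sup_x\|P_{\Gamma_k}(x,\cdot)-P_{\Gamma_{k-1}}(x,\cdot)\|<\infty$.*

*Then the WLLN holds for every $g\in L^1(\pi)$.*

The idea is to inherit the limit theorem from an ordinary Markov chain. However, (b′) excludes changes of order $1/k$, the size used by the Adaptive Metropolis algorithm.

The main alternative is martingale approximation. It allows such changes and gives laws of large numbers and central limit theorems; see [1], Saksman and Vihola [16] (2010), Atchadé and Fort [2, 3] (2010, 2012), and Fort et al. [6, 7] (2011, 2014). These results require a rate of convergence for the kernels, and a function dominated by a power of a drift function. Even the WLLN for all of $L^1(\pi)$ is left open under the assumptions of [3, Remark 2].

We return to the idea of inheritance. A *weight* is a strongly measurable map $\phi$ from $\mathcal X$ to the operators of norm at most one on a separable complex Hilbert space $\mathsf H$. For a comparison process $Y$, define

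$$\mathcal D(m,n)=\sup\big\|E[\phi_{m+1}(X_{m+1})\cdots\phi_n(X_n)]-E[\phi_{m+1}(Y_{m+1})\cdots\phi_n(Y_n)]\big\|,$$

where the supremum is over all $\mathsf H$ and all weights. Write $\mathcal D_1(m,n)$ for the supremum with $\mathsf H=\mathbb C$.

The choice $\phi_k=e^{ig_k}$ gives the characteristic function of an arbitrary sum $\sum g_k(X_k)$, with no moment condition. Indicators give marginal laws and hitting probabilities. Operator weights give boundary crossing probabilities for partial sums.

We use three conditions. Distances between parameters are Euclidean.

**(R) [Regularity]** The family is regular at every $\gamma_0\in\mathcal Y$. It is *regular at $\gamma_0$ with radius $r$* if the polydisc $\{\gamma\in\mathbb C^p:\max_j|\gamma_j-\gamma_{0,j}|<r\}$ has its real points in $\mathcal Y$, and $\gamma\mapsto P_\gamma$ extends holomorphically to it with $\|P_\gamma\|_{L^2(\pi)\to L^2(\pi)}\le1$.

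**(E) [Ergodicity]** For every $\gamma$ and every probability $\nu\ll\pi$, $\nu P_\gamma^k\to\pi$ in total variation. Also, the mass of the $\pi$-singular part of the law of $X_k$ tends to zero.

**(C) [Convergence]** There are deterministic positive sequences $\epsilon_k$ and $\delta_k\downarrow0$, and a random $\Gamma_\infty\in\mathcal Y$, such that almost surely $|\Gamma_k-\Gamma_{k-1}|=O(\epsilon_k)$ and $|\Gamma_k-\Gamma_\infty|=O(\delta_k)$.

Under (C), the *limiting chain* is the process which, given $\Gamma_\infty$, is a stationary Markov chain with kernel $P_{\Gamma_\infty}$ and marginal $\pi$. We put $\Pi f=\pi(f)$, and say that $P_\gamma$ has a *spectral gap* if $\|P_\gamma-\Pi\|<1$ on $L^2(\pi)$.

Condition (R) imposes no rate of mixing. For example, it holds for every target for the random scan Gibbs sampler, and for every target density for random walk Metropolis with Student proposals. We ask three questions about regular families.

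**Question 1.** Can $\mathcal D$ be bounded using only the movement of the parameter?

**Question 2.** Which summability condition should replace (b′)?

**Question 3.** Are almost sure limit theorems inherited as well?

Section 3 answers Question 1 for a stationary start, with a constant that depends only on the radius $r$. Under (R), (E) and (C), the answer to Question 2 is $\sum\delta_k\epsilon_k<\infty$. For scalar weights and kernels with a spectral gap, it is $\sum\epsilon_k^2<\infty$. Section 2 proves sharpness and Section 4 proves sufficiency. Section 4 also answers Question 3 for power rates and a deterministic limit. Section 5 contains applications.

Convergence of the parameter is a hypothesis in our limit theorems. They do not contain Theorem 1.1, which needs no regularity.

Several ingredients have precedents. Studying sums through the operators $Pe^{ig}$ goes back to Nagaev [13]. The bisection in Lemma 3.3 follows the idea of Young's inequality for Stieltjes integrals [19]. Charging the errors in a product of contractions to the loss of a potential is familiar from work on branching programs [5, 9]. The corrector in Lemma 4.2 is a weighted version of the Poisson equation method of [1].

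## 2 Two Counterexamples

In this section $Y$ is the limiting chain.

**Theorem 2.1.** *Let $\epsilon_k\le\delta_k$ be positive sequences that both decrease to zero. In each of the following cases there is an algorithm with reversible kernels, satisfying (R), (E) and (C) with $\Gamma_\infty=0$, such that $\sup_n\mathcal D_1(m,n)\ge\sin(1/4)$ for every $m$.*

*(i) $\sum\delta_k\epsilon_k=\infty$ and $\delta_k\le k\epsilon_k$.*

*(ii) $\sum\epsilon_k^2=\infty$. In this case the state space has two points, (a) holds, and every kernel has a spectral gap.*

**Lemma 2.2.** *Let $t_0<t_1<\cdots$. Let $\xi_i$, with $|\xi_i|\le2$, be the sum of a function of the state at time $t_{i-1}$ and a function of the state at time $t_i$. Suppose that the $\xi_i(Y)$ are martingale differences, and that*

$$\eta_i/4\le E[\xi_i(X)\mid\mathcal G_{t_{i-1}}]\le\eta_i$$

*for positive constants with $\sum\eta_i^2=\infty$. Then $\sup_n\mathcal D_1(m,n)\ge\sin(1/4)$ for every $m$.*

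*Proof.* Put $G=\sum\eta_i\xi_i/\sum\eta_i^2$, with both sums over $m<t_{i-1}<t_i\le n$. Then $e^{iG}$ is a product of scalar weights. For either process, the martingale part of $G$ has variance at most $4/\sum\eta_i^2$, which tends to zero as $n\to\infty$. The remaining part is zero for $Y$ and lies in $[1/4,1]$ for $X$. Compare $E\sin G$ for the two processes. □

*Proof of Theorem 2.1.* In both examples $\mathcal Y=(-1/2,1/2)$ and $X_0\sim\pi$. We keep $\Gamma_k=0$ for an initial period, until $\delta_k<1/2$.

For (ii), let $\pi$ be uniform on $\{-1,1\}$ and let $P_\gamma(x,y)=(1+\gamma xy)/2$. The orthonormal functions $1$ and $x$ have eigenvalues $1$ and $\gamma$. This gives (R), (E), (a) and the gap. Take $\Gamma_k=\epsilon_{k+1}X_k/2$. Then (C) holds and $E[X_k\mid\mathcal G_{k-1}]=\epsilon_k/2$. Apply Lemma 2.2 with $\xi_k=X_k$ and $\eta_k=\epsilon_k$.

For (i), let $\pi$ be the law of independent fair signs $x(0),x(1),\dots$. The kernel $P_\gamma$ resamples coordinate $j$ with probability $(1+\gamma)2^{-j-2}$, and with the remaining probability does nothing.

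Thus $P_\gamma=I-(1+\gamma)A$, where $A$ is self-adjoint, $0\le A\le1/2$, and only constants are annihilated by $A$. Since $|1-(1+\gamma)u|\le1$ for $0\le u\le1$ and $|\gamma|\le1$, condition (R) holds. The spectral theorem gives $P_\gamma^k\to\Pi$ strongly on $L^2$, and hence on $L^1$. Also $P_\gamma\le2P_0$ as kernels, so every $X_k$ has a density. This proves (E).

For large $l$, put $\bar\epsilon=\epsilon_{2^{l+1}}$ and $\bar\delta=\delta_{2^{l+1}}$. Let $T=2^j$ be the largest power of two not exceeding $\min(\bar\delta/\bar\epsilon,2^{l-1})$. The assumptions give $T\ge1$ and $T\ge\bar\delta/(4\bar\epsilon)$. Divide $(2^l,2^{l+1}]$ into blocks $(t,t+2T]$. In each block, read $\sigma=X_t(j)$ and set

$$\Gamma_{t+i}=-\sigma\bar\epsilon\min(i,2T-i),\qquad0\le i\le2T.$$

Then (C) holds, and $E[X_{t+2T}(j)\mid\mathcal G_t]=\sigma F(\sigma)$, where

$$F(u)=\prod_{i=0}^{2T-1}\Big(1-\frac{1-u\bar\epsilon\min(i,2T-i)}{4T}\Big).$$

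For $|u|\le1$, every subproduct lies in $[1/4,1]$. Since $\sum_i\min(i,2T-i)=T^2$, we get $\eta/4\le F'(u)\le\eta$ with $\eta=\bar\epsilon T/4$.

The variables $\xi=X_{t+2T}(j)-F(0)X_t(j)$ therefore have the conditional means required by Lemma 2.2. The blocks in $(2^l,2^{l+1}]$ contribute $2^{l-1}\eta^2/T\ge2^{l-7}\bar\delta\bar\epsilon$ to $\sum\eta_i^2$. The total diverges by Cauchy condensation. □

## 3 An Inequality Without Mixing Assumptions

In this section $\epsilon_k\ge0$, the sequence $\delta_k$ is positive and nonincreasing, and almost surely

$$|\Gamma_k-\Gamma_{k-1}|\le\epsilon_k\quad(k\ge1),\qquad|\Gamma_j-\Gamma_k|\le\delta_k\quad(j\ge k\ge0).\tag{3.1}$$

**Theorem 3.1.** *Suppose that the family is regular at $\gamma_0$ with radius $r$, that $X_0\sim\pi$ and $\Gamma_0=\gamma_0$, and that (3.1) holds. Let $Y$ be the stationary chain with kernel $P_{\gamma_0}$. Then, with an absolute constant $C$,*

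$$\mathcal D(0,n)\le\frac Cr\Big(\delta_0^2+\sum_{k=1}^{n-1}\delta_k\epsilon_k\Big)^{1/2}.$$

The proof has three steps.

**Step 1:** On a block where the parameter moves little, we bound the effect of adaptation by the loss of $L^2$ norm over that block.

**Step 2:** We extend this bound to functions that depend holomorphically on the parameter.

**Step 3:** We join the blocks. The losses of squared norm telescope, so the errors add in squares.

### 3.1 Some Technical Results

Put $c=1/100$. We work in the following local setting.

**(L)** The family is regular at $0$ with radius $1$, (3.1) holds, $|\Gamma_k|\le c$ for all $k$, and $X_0$ has a density in $L^2(\pi)$. The parameter $\Gamma_0$ may be random.

Write $|\cdot|$ for the norm of $\mathsf H$ and $\|\cdot\|$ for the norm of $L^2=L^2(\pi;\mathsf H)$. Acting coordinatewise, each $P_\gamma$ is a contraction of this space. Fix the weights. For an integer interval $I=(s,t]$, put

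$$\Phi_I=\phi_{s+1}(X_{s+1})\cdots\phi_t(X_t),\qquad Q_I^\gamma=P_\gamma\phi_{s+1}\cdots P_\gamma\phi_t,\qquad d_I(f)^2=\|f\|^2-\|Q_I^0f\|^2.$$

Expand $Q_I^\gamma f=\sum_\alpha\gamma^\alpha f_\alpha$ over multi-indices $\alpha$. Parseval's identity on tori with radii tending to one gives $\sum_\alpha\|f_\alpha\|^2\le\|f\|^2$. Equivalently,

$$\sum_{\alpha\ne0}\|f_\alpha\|^2\le d_I(f)^2.\tag{3.2}$$

For $|\gamma|,|\gamma'|\le1/2$ we have

$$\sum_\alpha|\gamma^\alpha|^2\le4,\qquad\sum_\alpha|\gamma^\alpha-\gamma'^\alpha|^2\le4|\gamma-\gamma'|^2.\tag{3.3}$$

Indeed, the terms of degree $j$ contribute at most $|\gamma|^{2j}$ to the first sum. They contribute at most $|\gamma^{\otimes j}-\gamma'^{\otimes j}|^2\le j^24^{1-j}|\gamma-\gamma'|^2$ to the second.

We define $Q_I^\gamma f(x)$ by its power series. Outside one null set, this converges absolutely for all $|\gamma|\le1/2$. With $f^\sharp=(\sum_{\alpha\ne0}|f_\alpha|^2)^{1/2}$, the Cauchy–Schwarz inequality gives

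$$|Q_I^\gamma f-Q_I^{\gamma'}f|\le2|\gamma-\gamma'|f^\sharp,\qquad\|f^\sharp\|\le d_I(f).\tag{3.4}$$

Yang's counterexample uses exceptional sets that depend on the parameter. The next lemma excludes them.

**Lemma 3.2.** *Assume (L), and let $f\in L^2$. Outside one null set of $x$, the integral $\int f(y)P_\gamma(x,dy)$ converges absolutely and equals the power series of $P_\gamma f$ for all real $|\gamma|\le c$. Every $X_k$ has a density in $L^2(\pi)$.*

*Proof.* By Parseval's identity and (3.3), the supremum over $|\gamma|\le c$ of the modulus of the series has norm at most $2\|f\|$.

If $f$ is bounded, the integral and the series agree at all rational $\gamma$ outside one null set. Both are weakly continuous in $\gamma$, so they agree for all $\gamma$.

In general, apply this to $f1_{\{|f|\le j\}}$. Along a subsequence of $j$, the series converge uniformly in $\gamma$ for almost every $x$. The integrals converge by monotone convergence for $|f|$, and then by dominated convergence for $f$.

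Finally, if $X_{k-1}$ has a density, (1.1) gives $E|f(X_k)|\le Ee(X_{k-1})$ for some $e$ with $\|e\|\le2\|f\|$. The last claim follows by induction. □

In particular, (L) also holds for the process started at any later time. The lemma justifies the termwise integration of power series below.

For a random vector $Z$, define

$$[Z]_s=\inf\{\|e\|:\ |Z|\le e(X_s)\text{ a.s.}\}.$$

When finite, the infimum is attained, because a countable infimum of admissible functions $e$ is admissible. This quantity is subadditive. For random scalars with $\sum|\theta_\alpha|^2\le M^2$, Cauchy–Schwarz gives

$$\Big[\sum_\alpha\theta_\alpha Z_\alpha\Big]_s\le M\Big(\sum_\alpha[Z_\alpha]_s^2\Big)^{1/2}.\tag{3.5}$$

For $I=(s,t]$, put

$$R_If=E[\Phi_If(X_t)\mid\mathcal G_s]-Q_I^{\Gamma_s}f(X_s),\qquad\epsilon(I)=\sum_{s<k<t}\epsilon_k.$$

**Lemma 3.3.** *Assume (L). If $\epsilon(I)\le c$, then*

$$[R_If]_s\le20\,\epsilon(I)\,d_I(f),\tag{3.6}$$

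$$\big[E(|Z|\mid\mathcal G_s)\big]_s\le\tfrac54[Z]_t.\tag{3.7}$$

*Proof.* On a given interval, (3.6) implies (3.7). To see this, take all weights equal to $1$ and let $|Z|\le e(X_t)$. By (3.4) and (3.6),

$$[E(e(X_t)\mid\mathcal G_s)]_s\le(1+2c+20c)\|e\|.$$

We prove (3.6), for all $\mathsf H$ and all weights, by induction on $t-s$. If $t-s=1$, then $R_If=0$ by Lemma 3.2.

Otherwise put $\epsilon=\epsilon(I)$. Choose $s<u<t$ so that $J=(s,u]$ and $J'=(u,t]$ satisfy $\epsilon(J),\epsilon(J')\le\epsilon/2$. This is possible because $\epsilon_u$ belongs to neither sum. Write

$$Q_{J'}^\gamma f=\sum_\alpha\gamma^\alpha f_\alpha,\qquad d=d_J(f_0),\qquad d'=d_{J'}(f).$$

Then $d^2+d'^2=d_I(f)^2$. Conditioning at time $u$ and multiplying the absolutely convergent series gives

$$R_If=E\Big[\Phi_J\big\{R_{J'}f+Q_{J'}^{\Gamma_u}f(X_u)-Q_{J'}^{\Gamma_s}f(X_u)\big\}\Bigm|\mathcal G_s\Big]+\sum_\alpha\Gamma_s^\alpha R_Jf_\alpha.$$

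Since $|\Gamma_u-\Gamma_s|\le\epsilon$, induction and (3.4) bound $[\cdot]_u$ of the expression in braces by $12\epsilon d'$. By (3.7) on $J$, the first term contributes at most $15\epsilon d'$.

In the sum, $\alpha=0$ contributes at most $10\epsilon d$. By (3.2), (3.3) and (3.5), the other terms contribute at most $2c\cdot10\epsilon d'$. Therefore

$$[R_If]_s\le\epsilon(10d+16d')\le20\epsilon\sqrt{d^2+d'^2}.\qquad\square$$

Now let $U(\gamma)=\sum\gamma^\alpha U_\alpha$ be a holomorphic map from the unit polydisc to $L^2$. Define

$$U^*=\Big(\sum_\alpha4^{-|\alpha|}|U_\alpha|^2\Big)^{1/2},\qquad\|U\|_*=\|U^*\|.$$

By Parseval's identity, $\|U\|_*^2$ is the average of $\|U(\gamma)\|^2$ over the torus $\mathbb T=\{|\gamma_j|=1/2\text{ for all }j\}$. Hence $(Q_IU)(\gamma)=Q_I^\gamma U(\gamma)$ satisfies $\|Q_IU\|_*\le\|U\|_*$. For $|\gamma|,|\gamma'|\le c$, applying (3.3) to $2\gamma$ and $2\gamma'$ gives

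$$|U(\gamma,x)|\le2U^*(x),\qquad|U(\gamma,x)-U(\gamma',x)|\le4|\gamma-\gamma'|U^*(x).\tag{3.8}$$

**Lemma 3.4.** *Assume (L), and let $I=(s,t]$ satisfy $\epsilon(I)\le\eta\le c$. Let $\Theta,\Theta'$ be random parameters of norm at most $c$. Suppose that $\Theta$ is $\mathcal G_s$-measurable, $|\Theta-\Gamma_s|\le\eta$ and $|\Theta'-\Theta|\le\zeta$. Then, with $C$ absolute,*

$$\big[E(\Phi_IU(\Theta',X_t)\mid\mathcal G_s)-(Q_IU)(\Theta,X_s)\big]_s\le C\eta\sqrt{\|U\|_*^2-\|Q_IU\|_*^2}+C\zeta\|U\|_*.$$

*Proof.* By (3.7) and (3.8), replacing $\Theta'$ by $\Theta$ costs at most $5\zeta\|U\|_*$. By (3.4) and (3.6),

$$\big[E(\Phi_IU_\alpha(X_t)\mid\mathcal G_s)-Q_I^\Theta U_\alpha(X_s)\big]_s\le22\eta\,d_I(U_\alpha).$$

Multiply by $\Theta^\alpha=(2\Theta)^\alpha2^{-|\alpha|}$ and use (3.5). The remaining error is at most

$$44\eta\Big(\sum_\alpha4^{-|\alpha|}d_I(U_\alpha)^2\Big)^{1/2}.$$

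By Parseval's identity, the sum is the average of $d_I(U(\gamma))^2$ over $\mathbb T$. It therefore suffices to prove

$$d_I(f)^2\le6\big(\|f\|^2-\|Q_I^\gamma f\|^2\big),\qquad\gamma\in\mathbb T.$$

Let $\|f\|=1$, and choose a unit vector $h$ with $\langle Q_I^\gamma f,h\rangle=\|Q_I^\gamma f\|$. The function $z\mapsto1-\operatorname{Re}\langle Q_I^{2z\gamma}f,h\rangle$ is nonnegative and harmonic on the unit disc. Harnack's inequality at $z=1/2$ gives

$$1-\|Q_I^\gamma f\|^2\ge1-\|Q_I^\gamma f\|\ge\tfrac13(1-\|Q_I^0f\|)\ge\tfrac16d_I(f)^2.\qquad\square$$

### 3.2 The Proof Of Theorem 3.1

We prove a conditional form, which is also needed in Section 4.

**Proposition 3.5.** *Assume (L), and suppose that $\Delta=(\delta_0^2+\sum_{k=1}^{n-1}\delta_k\epsilon_k)^{1/2}\le c$. Then, with $C$ absolute,*

$$[R_{(0,n]}f]_0\le C\Delta\|f\|.$$

*Consequently, for a constant $C_0$ depending only on the law of $X_0$,*

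$$E|Z|\le C_0[Z]_n.\tag{3.9}$$

*Proof.* Group the indices $0,\dots,n-1$ into epochs. Epoch $j$ consists of those $k$ for which $2^{-j-1}\delta_0<\delta_k\le2^{-j}\delta_0$. In this epoch put $\eta=2^{-j}\delta_0$. Cut it from left to right into runs $\{s,\dots,t-1\}$, each as long as possible subject to $\epsilon((s,t])\le\eta$.

Unless a run is the last in its epoch, $t$ lies in the same epoch and $\sum_{s<k\le t}\epsilon_k>\eta$. For such a run, $\eta^2\le2\sum_{s<k\le t}\delta_k\epsilon_k$. We obtain times $0=t_0<\dots<t_N=n$, blocks $I_i=(t_i,t_{i+1}]$, and numbers $\eta_i\le c$ with

$$\sum_i\eta_i^2\le\tfrac43\delta_0^2+2\sum_{k=1}^{n-1}\delta_k\epsilon_k\le2\Delta^2.$$

Let $\Theta_i$ be the value of $\Gamma$ at the first index of the epoch containing $t_i$, and put $\Theta_N=\Theta_{N-1}$. Then $|\Theta_i-\Gamma_{t_i}|\le\eta_i$. Also $|\Theta_{i+1}-\Theta_i|\le\zeta_i$, where $\zeta_i=\eta_i$ for the last run of an epoch and $\zeta_i=0$ otherwise. Thus $\sum\zeta_i\le2\delta_0$.

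Take $\|f\|=1$. Put $H_N=f$ and $H_i=Q_{I_i}H_{i+1}$. The numbers $D_i^2=\|H_{i+1}\|_*^2-\|H_i\|_*^2$ satisfy $\sum D_i^2\le1$.

Working backwards from $W_N=0$, we construct holomorphic maps $W_i$ into scalar $L^2(\pi)$ such that

$$\big|E[\Phi_{(t_i,n]}f(X_n)\mid\mathcal G_{t_i}]-H_i(\Theta_i,X_{t_i})\big|\le W_i(\Theta_i,X_{t_i}).\tag{3.10}$$

Given $W_{i+1}$, apply Lemma 3.4 twice on $I_i$: to $H_{i+1}$ with the given weights, and to $W_{i+1}$ with all weights equal to $1$. Let $e_i$ and $e_i'$ be the two resulting bounding functions. Then (3.10) holds with

$$W_i=\widetilde W_i+e_i+e_i',\qquad\widetilde W_i(\gamma)=P_\gamma^{t_{i+1}-t_i}W_{i+1}(\gamma).$$

Put $A=\|\widetilde W_i\|_*$ and $B=\|W_{i+1}\|_*$. By Cauchy–Schwarz,

$$\begin{aligned}\|W_i\|_*&\le A+C\eta_i\sqrt{B^2-A^2}+C\zeta_iB+C\eta_iD_i+C\zeta_i\\&\le\Big(\sqrt{1+C^2\eta_i^2}+C\zeta_i\Big)B+C\eta_iD_i+C\zeta_i.\end{aligned}$$

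The product of all the factors in parentheses is at most $\exp(C^2\Delta^2+2C\delta_0)$, which is bounded absolutely. Also $\sum(\eta_iD_i+\zeta_i)\le4\Delta$. Hence $\|W_0\|_*\le C'\Delta$. Since $\Theta_0=\Gamma_0$, the first claim follows from (3.8) and (3.10).

For (3.9), take weights equal to $1$ and $|Z|\le e(X_n)$. The first claim and (3.4) give $[E(e(X_n)\mid\mathcal G_0)]_0\le C\|e\|$. Integrate against the density of $X_0$. □

*Proof of Theorem 3.1.* Translate and rescale so that $\gamma_0=0$ and $r=1$. If $\Delta>c$, use $\mathcal D\le2$. Otherwise (L) holds. Apply Proposition 3.5 to a constant unit vector $f\equiv\psi$ and take expectations, noting that $\pi(Q^0_{(0,n]}\psi)=E[\phi_1(Y_1)\cdots\phi_n(Y_n)]\psi$. □

### 3.3 A Corollary

For real measurable functions $g_k$, write $S_n(X)=\sum_{k=1}^ng_k(X_k)$.

**Corollary 3.6.** *In the setting of Theorem 3.1, let $B_1,\dots,B_n\subset\mathbb R$ be Borel sets, where $B_n$ has finite length $|B_n|$. Let $V$ be an independent variable, uniform on an interval of length $h$. Then the probabilities that $V+S_k\in B_k$ for all $k\le n$, computed for $X$ and for $Y$, differ by at most*

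$$\frac Cr\Big(\delta_0^2+\sum_{k=1}^{n-1}\delta_k\epsilon_k\Big)^{1/2}\sqrt{|B_n|/h}.$$

*Proof.* Take $\mathsf H=L^2(\mathbb R)$ and $(\phi_k(x)\psi)(u)=(1_{B_k}\psi)(u+g_k(x))$. Let $\psi=1_{B_n}$, and let $\psi'$ be the density of $V$. Given the path, the probability in question is $\langle\Phi_{(0,n]}\psi,\psi'\rangle$. Finally, $|\psi||\psi'|=\sqrt{|B_n|/h}$. □

## 4 Summable Adaptation Conditions

From now on $Y$ is the limiting chain.

**Theorem 4.1.** *Assume (R), (E) and (C).*

*(i) If $\sum\delta_k\epsilon_k<\infty$, then $\lim_{m\to\infty}\sup_{n>m}\mathcal D(m,n)=0$.*

*(ii) If every $P_\gamma$ has a spectral gap and $\sum\epsilon_k^2<\infty$, then $\lim_{m\to\infty}\sup_{n>m}\mathcal D_1(m,n)=0$.*

**Remark:** Part (ii) needs no rate of convergence of $\Gamma_k$. If $\Gamma_k\to\Gamma_\infty$ almost surely, choose increasing $k_j$ with $P(\sup_{k\ge k_j}|\Gamma_k-\Gamma_\infty|>1/j)\le2^{-j}$. Then $\delta_k=1/j$ on $[k_j,k_{j+1})$ is admissible in (C).

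### 4.1 Some Technical Results

Write $\operatorname{sd}(f)=\|f-\pi(f)\|$.

**Lemma 4.2.** *Assume (L) and $\sum\epsilon_k^2<\infty$. Suppose that $\|P_\gamma-\Pi\|\le\lambda<1$ on the unit polydisc, and that $|\Gamma_k|\le\delta$ for all $k$, where $0<\delta\le(1-\lambda)/4$. Then, for scalar weights,*

$$\limsup_{m\to\infty}\ \sup_{n,\phi}\big|E\Phi_{(m,n]}-\pi(Q^0_{(m,n]}1)\big|\le C_\lambda\delta.$$

*Proof.* In this proof $C$ depends only on $\lambda$. By analytic continuation, $P_\gamma\Pi=\Pi P_\gamma=\Pi$ on the polydisc.

*Marginal laws.* For real $f$, let $f^\sharp$ be as in (3.4) for one step with weight $1$. It is unchanged when a constant is added to $f$, so $\|f^\sharp\|\le\operatorname{sd}(f)$. Put $Tf=P_0f+2\delta f^\sharp$. Then $Ef(X_k)\le E\,Tf(X_{k-1})$, and

$$\operatorname{sd}(Tf)\le\tfrac{1+\lambda}2\operatorname{sd}(f),\qquad\pi(Tf)\le\pi(f)+2\delta\operatorname{sd}(f).$$

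Iterate these inequalities for $f$ and $-f$. Since $X_0$ has a density in $L^2(\pi)$, there is an $m_0$, independent of $f$, such that for $k\ge m_0$,

$$|Ef(X_k)-\pi(f)|\le\frac{5\delta}{1-\lambda}\|f\|,\qquad E|f(X_k)|\le3\|f\|.\tag{4.1}$$

These are bounds on the density of $X_k$, so they also hold for complex $f$.

*A corrector.* Fix $m_0\le m<n$. Put

$$h_k=Q^0_{(k,n]}1,\qquad d_k^2=\|h_k\|^2-\|h_{k-1}\|^2,\qquad\sigma_k=\operatorname{sd}(\phi_k)\le1.$$

Define $w_n=0$ and

$$w_{k-1}(\gamma)=(P_\gamma-P_0)\phi_kh_k+(P_\gamma-\Pi)\phi_kw_k(\gamma).$$

Then $w_k(0)=0$ and $\Pi w_k(\gamma)=0$. By (3.2),

$$\|w_{k-1}\|_*\le d_k+\lambda\|w_k\|_*.\tag{4.2}$$

Moreover,

$$P_\gamma\phi_k(h_k+w_k(\gamma))=h_{k-1}+w_{k-1}(\gamma)+\pi(\phi_kw_k(\gamma)).$$

For $|\gamma|\le\delta$, the last term has modulus at most $\sigma_k\|w_k(\gamma)\|\le4\delta\sigma_k\|w_k\|_*$.

Let $A_k=E[\Phi_{(m,k]}\{h_k(X_k)+w_k(\Gamma_k,X_k)\}]$. By (3.8) and (4.1),

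$$|A_k-A_{k-1}|\le(12\epsilon_k+4\delta\sigma_k)\|w_k\|_*.$$

Also $A_n=E\Phi_{(m,n]}$, while (4.1) and (4.2) give $|A_m-\pi(h_m)|\le C\delta$. It remains to prove

$$\sum_k\|w_k\|_*^2\le C,\qquad\sum_k\sigma_k\|w_k\|_*\le C.\tag{4.3}$$

These bounds give a total error of at most $C\delta+C(\sum_{k>m}\epsilon_k^2)^{1/2}$.

*Proof of (4.3).* Let $\|f\|=1$. Using the gap twice,

$$1-\|P_0\phi_kP_0f\|^2\ge(1-\lambda^2)\{\operatorname{sd}(f)^2+\operatorname{sd}(\phi_kP_0f)^2\}.$$

We have $|\pi(f)|\sigma_k\le\operatorname{sd}(\phi_kP_0f)+\operatorname{sd}(f)$ and $|\pi(f)|^2+\operatorname{sd}(f)^2=1$. So the expression in braces is at least $\sigma_k^2/3$. With $\beta=(1-\lambda^2)/3$, it follows that

$$\|h_{k-1}\|^2\le e^{-\beta\sigma_k^2}\|h_{k+1}\|^2,\qquad m<k<n.$$

Put $\tau_k=\sum_{k<j\le n}\sigma_j^2$. Multiply these inequalities over the even indices or over the odd indices, whichever gives more. Since $\|h_k\|$ is nondecreasing, we get $\|h_k\|^2\le Ce^{-\beta\tau_k/2}$.

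Choose $0<\theta<\beta/4$ with $\lambda e^\theta<1$. The sum of $d_k^2$ over $\{k:l\le\tau_k<l+1\}$ telescopes, and is at most $Ce^{-\beta l/2}$. Thus $\sum e^{2\theta\tau_k}d_k^2\le C$.

Since $\tau_{k-1}\le\tau_k+1$, (4.2) and Minkowski's inequality give $\sum e^{2\theta\tau_k}\|w_k\|_*^2\le C$. Finally,

$$\sum_k\sigma_k^2e^{-2\theta\tau_k}\le e^{2\theta}\int_0^\infty e^{-2\theta u}\,du.$$

Both parts of (4.3) follow, the second by Cauchy–Schwarz. □

Write $\Delta_m=(\delta_m^2+\sum_{k>m}\delta_k\epsilon_k)^{1/2}$.

**Lemma 4.3.** *Assume either set of hypotheses of Theorem 4.1, and let $\theta>0$. There are $r>0$ and, in case (ii), $\lambda<1$, such that for every $\delta\in(0,c]$ we can find:*

- *a modified algorithm that agrees with the original one forever with probability at least $1-\theta$;*
- *a time $m_1$ and finitely many disjoint events in $\mathcal G_{m_1}$, of total probability at least $1-3\theta$.*

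*Conditionally on each event, after translating the parameter and dividing it by $r$, the modified algorithm satisfies (L) from time $m_1$ on, with $|\Gamma_k|\le\delta$. Here $\epsilon_k$ and $\delta_k$ have been multiplied by a constant. In case (i), $\Delta_{m_1}\le c$. In case (ii), $\|P_\gamma-\Pi\|\le\lambda$ on the unit polydisc.*

*Proof.* Choose a compact $K\subset\mathcal Y$ that contains all the $\Gamma_k$ with probability at least $1-\theta$. By compactness, one radius $r$ works at every point of $K$. In case (ii), continuity in operator norm gives a common $\lambda$, after decreasing $r$. Measure parameters in units of $r$.

Multiply the two sequences by a constant so that (3.1) holds with probability at least $1-\theta$. Choose $m_1$ so that $\delta_{m_1}\le\delta/2$, the singular part of the law of $X_{m_1}$ has mass less than $\theta$, and, in case (i), $\Delta_{m_1}\le c$.

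Consider the first $k>m_1$ at which $\Gamma_k$ would violate (3.1), with indices restricted to times from $m_1$ on. From then on, keep the parameter $\Gamma_{k-1}$ and continue the chain with that kernel, on an enlarged probability space. This defines the modified algorithm.

There is a set $B$ with $P(X_{m_1}\in B)\ge1-2\theta$ on which the law of $X_{m_1}$ is bounded by a multiple of $\pi$. Cover $K$ by finitely many balls of radius $\delta/2$ centred in $K$. Split the event $\{X_{m_1}\in B,\ \Gamma_{m_1}\in K\}$ according to the first ball containing $\Gamma_{m_1}$, and move the centre of that ball to $0$. □

### 4.2 The Proof Of Theorem 4.1

*Proof.* Define the operator $q_I(\gamma)$ on $\mathsf H$ by $q_I(\gamma)\psi=\pi(Q_I^\gamma\psi)$. We must bound

$$\big\|E[\Phi_{(m,n]}-q_{(m,n]}(\Gamma_\infty)]\big\|.$$

The integrand has norm at most $2$. So, at a total cost of at most $10\theta$, we may work conditionally on the events of Lemma 4.3. There, (3.4) gives

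$$\|q_I(\gamma)-q_I(\gamma')\|\le2|\gamma-\gamma'|.\tag{4.4}$$

In case (ii), take $\delta\le(1-\lambda)/4$. Lemma 4.2 and (4.4) bound the upper limit by $(C_\lambda+2)\delta$. Let $\delta\to0$ and then $\theta\to0$.

In case (i), fix $l\ge m_1$ and a unit vector $\psi$. For $l<m<n$, set the weights on $(l,m]$ equal to the identity. Apply Proposition 3.5 from time $l$, and (3.9) from time $m_1$. This gives

$$\big|E[\Phi_{(m,n]}\psi-Q^{\Gamma_l}_{(l,n]}\psi(X_l)]\big|\le C'\Delta_l,$$

where $C'$ does not depend on $l,m,n,\psi$ or the weights.

Replace $\Gamma_l$ by a random parameter $\widetilde\Gamma$ with finitely many values, such that $|\widetilde\Gamma|\le c$ and $|\widetilde\Gamma-\Gamma_l|\le\delta_l$. By (3.4) and (3.9), this costs at most $C'\delta_l$.

Given $\widetilde\Gamma=\gamma$, the law $\nu$ of $X_l$ is absolutely continuous, and

$$\nu(Q^\gamma_{(l,n]}\psi)=\nu P_\gamma^{m-l}(Q^\gamma_{(m,n]}\psi).$$

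The last integrand has modulus at most one. By (E), this expression differs from $q_{(m,n]}(\gamma)\psi$ by $o(1)$ as $m\to\infty$, uniformly in $n$, $\psi$ and the weights.

Finally, $|\widetilde\Gamma-\Gamma_\infty|\le2\delta_l$, so (4.4) bounds the upper limit by a constant multiple of $\Delta_l$. Let $l\to\infty$ and then $\theta\to0$. □

### 4.3 A Corollary

**Corollary 4.4.** *Assume either set of hypotheses of Theorem 4.1.*

*(1) For any real measurable $g_k$, any $v_n\to\infty$ and any $b_n$, the sequence $(S_n(X)-b_n)/v_n$ converges in law if and only if $(S_n(Y)-b_n)/v_n$ does. The limits agree.*

*(2) The WLLN holds for every $g\in L^1(\pi)$.*

*(3) Suppose that the kernels are reversible and $g\in L^2(\pi)$. Let $\sigma_\gamma^2(g)$ be the asymptotic variance for the stationary chain with kernel $P_\gamma$. If $\sigma^2_{\Gamma_\infty}(g)<\infty$ almost surely, then*

$$n^{-1/2}\sum_{k=1}^n(g(X_k)-\pi(g))\Rightarrow\sigma_{\Gamma_\infty}(g)N,$$

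*where $N$ is an independent standard normal variable.*

*(4) For any measurable $p_k\ge0$, $P(\sum p_k(X_k)<\infty)=P(\sum p_k(Y_k)<\infty)$.*

*Proof.* For (1), any fixed number of initial terms is negligible. Theorem 4.1 with $\phi_k=e^{itg_k/v_n}$ therefore shows that the difference of the characteristic functions tends to zero.

By (E), each stationary chain with a fixed kernel is ergodic. Conditionally on $\Gamma_\infty$, apply to $Y$ Birkhoff's theorem for (2), and the theorem of Kipnis and Varadhan [11] for (3). The latter states that a stationary ergodic reversible chain satisfies the central limit theorem for each $g\in L^2(\pi)$ with finite asymptotic variance. Then use (1).

For (4), take $\phi_k=e^{-p_k}$, and let $n\to\infty$ and then $m\to\infty$. □

### 4.4 The Answer To Question 3

**Theorem 4.5.** *Assume (R), (E) and (C), with $\Gamma_\infty=\gamma_*$ deterministic, $\epsilon_k=k^{-a}$ and $\delta_k=k^{-b}$, where $a,b>0$ and $a+b>1$. Let $v_n$ be positive and nondecreasing, with*

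$$1<\liminf v_{2n}/v_n\le\limsup v_{2n}/v_n<\infty.$$

*Then, for any real measurable $g_k$, the variable $\Lambda=\limsup_n|S_n|/v_n$ has the same law on $[0,\infty]$ for $X$ as for $Y$. In particular, the strong law holds for every $g\in L^1(\pi)$.*

*Proof.* For $j\ge1$ put

$$M_{l,j}=\max_{2^{l+j-1}<n\le2^{l+j}}\frac{|S_n-S_{2^l}|}{v_n},\qquad\Lambda_j=\limsup_lM_{l,j}.$$

Let $\kappa=\liminf v_{2n}/v_n$. If $\Lambda<\infty$, then $|\Lambda-\Lambda_j|\le\Lambda\kappa^{1-j}$. If some $\Lambda_j$ is finite, summing a geometric series gives $S_{2^l}=O(v_{2^l})$, and then $\Lambda<\infty$. Thus $\Lambda_j\to\Lambda$ on every path. It suffices to compare the laws of $\Lambda_j$.

Fix $j$ and $0<h<x$. Let $V$ be an independent variable, uniform on $[0,hv_{2^l}]$. Given the path, let $\xi_l$ be the probability that

$$|V+S_n-S_{2^l}|>xv_n\quad\text{for some }n\in(2^{l+j-1},2^{l+j}].$$

Then $1\{M_{l,j}>x+h\}\le\xi_l\le1\{M_{l,j}>x-h\}$, so

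$$\{\Lambda_j>x+h\}\subset\Big\{\sum_l\xi_l=\infty\Big\}\subset\{\Lambda_j\ge x-h\}.$$

Since $h$ and $x$ are arbitrary, it suffices to show that the middle event has the same probability for $X$ and $Y$.

Put $p_l(y)=E[\xi_l(Y)\mid Y_{2^l}=y]$. As in Corollary 3.6, we can write $1-\xi_l=\langle\Phi_I\psi,\psi'\rangle$ with $I=(2^l,2^{l+j}]$. Here $|\psi||\psi'|=(2xv_{2^{l+j}}/(hv_{2^l}))^{1/2}$ is bounded in $l$.

Work in the setting of Lemma 4.3, and let $A$ be the event that no modification occurs. On $A$ we have $|\Gamma_{2^l}-\gamma_*|\le\delta_{2^l}$. Proposition 3.5, (3.4) and (3.9) give, for large $l$,

$$E\Big[1_A\big|E(\xi_l\mid\mathcal G_{2^l})-p_l(X_{2^l})\big|\Big]\le C'\Delta_{2^l}.$$

These bounds are summable, because $\Delta_m^2=O(m^{-2b}+m^{1-a-b})$.

Apply Lévy's conditional Borel–Cantelli lemma to the bounded nonnegative variables $\xi_l$, separately in each residue class modulo $j$. Almost surely on $A$,

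$$\sum_l\xi_l(X)=\infty\iff\sum_lp_l(X_{2^l})=\infty.$$

Letting $\theta\to0$ in Lemma 4.3 proves this almost surely for the original algorithm. Lévy's lemma gives the same equivalence for $Y$. The events on the right have equal probabilities by Corollary 4.4(4).

The strong law follows by taking $g_k=g-\pi(g)$ and $v_n=n$, and applying Birkhoff's theorem to $Y$. □

## 5 Applications

### 5.1 Regular Families

Consider mixtures $P_\gamma=\int K_z\,q_\gamma(z)\,\mu(dz)$ of fixed $\pi$-reversible kernels $K_z$. Suppose that the probability densities $q_\gamma$ extend holomorphically near each $\gamma_0$, as elements of $L^1(\mu)$. Then $P_\gamma$ is holomorphic in operator norm, and our continuity assumption holds. Put

$$\mathcal E_z(f)=\langle(I-K_z)f,f\rangle,\qquad\mathcal E(f)=\langle(I-P_{\gamma_0})f,f\rangle.$$

**Lemma 5.1.** *Such a family is regular at $\gamma_0$ if $P_{\gamma_0}$ has a spectral gap. It is also regular at $\gamma_0$ if $P_{\gamma_0}$ is nonnegative definite and, for all $f$ and all complex $\gamma$ in a neighbourhood of $\gamma_0$,*

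$$\int|q_\gamma-q_{\gamma_0}|(z)\,\mathcal E_z(f)\,\mu(dz)\le\tfrac15\mathcal E(f).\tag{5.1}$$

*Proof.* By analytic continuation, $\int q_\gamma\,d\mu=1$. So $P_\gamma$ fixes the constants and preserves their orthogonal complement. If there is a gap, its norm on that complement stays below one near $\gamma_0$.

In the second case put $A=I-P_\gamma$. By (5.1) and Cauchy–Schwarz,

$$\operatorname{Re}\langle Af,f\rangle\ge\tfrac45\mathcal E(f),\qquad|\langle Af,h\rangle|\le\tfrac65\sqrt{\mathcal E(f)\mathcal E(h)}.$$

Nonnegativity gives $\mathcal E(h)\le\|h\|^2$, so $\|Af\|^2\le\frac{36}{25}\mathcal E(f)$. Therefore

$$\|P_\gamma f\|^2\le\|f\|^2-\big(\tfrac85-\tfrac{36}{25}\big)\mathcal E(f)\le\|f\|^2.\qquad\square$$

For random walk Metropolis, $\pi$ also denotes the target density on $\mathbb R^d$, the state space is $\{\pi>0\}$, and $\gamma$ is the positive definite scale matrix of the proposal.

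**Proposition 5.2.** *Condition (R) holds for:*

*(1) the random scan Gibbs sampler on finitely many coordinates, parametrized by its positive selection probabilities, for every target;*

*(2) random walk Metropolis with Student proposals of fixed degrees of freedom, for every target density;*

*(3) random walk Metropolis with Gaussian proposals, if every kernel has a spectral gap, or if for some $L\ge1$ and all $x,z$,*

$$\min\{\pi(x-z),\pi(x+z)\}\le Le^{L|z|}\pi(x).\tag{5.2}$$

*In (2) and (3), condition (C) implies (E).*

Condition (5.2) holds for every quasi-concave density and every density with a Lipschitz logarithm, however heavy its tails.

*Proof.* In (1) the $K_z$ are orthogonal projections, and $q_\gamma/q_{\gamma_0}\to1$ uniformly. So Lemma 5.1 applies.

In (2) and (3), let $K_z$ be the Metropolis kernel that proposes $x\pm z$ with equal probabilities. Then

$$\mathcal E_z(f)=\tfrac12\int\min\{\pi(x),\pi(x+z)\}\,|f(x+z)-f(x)|^2dx.$$

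The kernel $P_{\gamma_0}$ is nonnegative definite, by the argument of Baxendale [4]. Its rejection part is nonnegative. For the accepted part, write

$$\min\{\pi(x),\pi(y)\}=\int_0^\infty1_{\{\pi(x)>u\}}1_{\{\pi(y)>u\}}\,du,$$

and use that Gaussian densities and their scale mixtures are positive definite functions.

For Student densities, $q_\gamma/q_{\gamma_0}\to1$ uniformly as complex $\gamma\to\gamma_0$. This gives (5.1).

For Gaussian densities, (5.2) gives $\mathcal E_{2z}(f)\le4Le^{L|z|}\mathcal E_z(f)$, by splitting a jump at its midpoint. After a change of variables, the left side of (5.1) is at most

$$\mathcal E(f)\,\sup_z\frac{2^{d+2}Le^{L|z|}\,|q_\gamma(2z)-q_{\gamma_0}(2z)|}{q_{\gamma_0}(z)}.$$

The ratio has Gaussian decay in $z$, uniformly for $\gamma$ near $\gamma_0$, and tends to zero uniformly on compact sets as $\gamma\to\gamma_0$. So (5.1) holds.

It remains to check (E). Since $q_\gamma>0$, only constants are fixed by $P_\gamma$. Nonnegativity and the spectral theorem give $P_\gamma^k\to\Pi$ strongly on $L^2$, and hence on $L^1$. Under (C), the acceptance probability at $X_0$ is bounded below along almost every parameter path, so a proposal is eventually accepted. On the event that this has happened by time $k$, the law of $X_k$ is absolutely continuous. □

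### 5.2 The Adaptive Metropolis Algorithm

This algorithm uses Gaussian proposals with covariance $\Gamma_n=s_d(\widehat\Sigma_n+\varepsilon I)$, where $\widehat\Sigma_n$ is the running covariance estimate and $s_d,\varepsilon>0$ are constants. Put $\gamma_*=s_d(\operatorname{Cov}_\pi+\varepsilon I)$. We use two published strong laws.

**(H)** The density is bounded and has bounded support. Haario et al. [8] prove the strong law for bounded functions.

**(SV)** The density is positive, bounded and differentiable, and for some $\rho>1$,

$$\frac{x\cdot\nabla\log\pi(x)}{|x|^\rho}\to-\infty,\qquad\limsup_{|x|\to\infty}\frac{x\cdot\nabla\pi(x)}{|x||\nabla\pi(x)|}<0.$$

The covariance follows recursion (29) of [16]. Saksman and Vihola [16, Theorem 10 and Remark 11] prove the strong law for functions of polynomial growth, and that $\Gamma_n\to\gamma_*$.

**Corollary 5.3.** *Under (H) or (SV), from any starting point with positive density, Theorem 4.1(ii) and Corollary 4.4 apply with $\Gamma_\infty=\gamma_*$. In particular, the WLLN holds for every $g\in L^1(\pi)$ and the central limit theorem for every $g\in L^2(\pi)$.*

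*Under (H), Theorems 4.1(i) and 4.5 also apply. The strong law then holds for every $g\in L^1(\pi)$, and for every $g\in L^2(\pi)$, almost surely,*

$$\limsup_{n\to\infty}\frac{|\sum_{k=1}^n(g(X_k)-\pi(g))|}{\sqrt{2n\log\log n}}=\sigma_{\gamma_*}(g).$$

*Proof.* In both settings, the cited results give $\Gamma_n\to\gamma_*$ almost surely. The strong law for $|x|^8$ gives $|X_k|^2=O(k^{1/4})$. The covariance recursion therefore allows $\epsilon_k=k^{-3/4}$.

Under (H), each kernel dominates a positive multiple of $\Pi$, and so has a spectral gap. Under (SV), each kernel is geometrically ergodic [10, 16], and a reversible geometrically ergodic kernel has a spectral gap [14]. Proposition 5.2 gives (R) and (E), so Theorem 4.1(ii) applies. The gap also makes $\sigma_{\gamma_*}(g)$ finite for every $g\in L^2(\pi)$.

Under (H), we may take $\epsilon_k=1/k$, and the parameter stays in a compact set. By [12, Lemmas 4, 5, 8 and 14], the centred sum of any bounded function is a martingale with bounded increments plus $O(\log n)$. Azuma's inequality, applied to the first and second moments, then allows $\delta_k=k^{-1/3}$. Thus Theorems 4.1(i) and 4.5 apply.

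Finally, the gap gives a solution of the Poisson equation in $L^2(\pi)$. So the centred sum for $Y$ is a martingale with stationary ergodic increments of variance $\sigma_{\gamma_*}^2(g)$, plus a term that is almost surely $o(\sqrt n)$. Such martingales obey the law of the iterated logarithm (Stout [17]), and Theorem 4.5 transfers it to $X$. □

**Remark:** Under (H), Corollary 4.12 of Yang [18] gives the WLLN when $g$ is integrable for both $\pi$ and Lebesgue measure. Corollary 5.3 shows that the second requirement is unnecessary.
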